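\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,a4wide,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathbf M}
\newcommand{\W}{\mathbb W}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Id}{Id}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\title[Optimality of the Wishart deviation rate]{Optimality of the Wishart Deviation Rate for Column Submatrices of Very Wide Real Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dallaporta and De Castro turn deviation inequalities for the extreme eigenvalues of column submatrices into sparse recovery guarantees, and they allow any dependence between the entries. We show that dependence cannot improve these inequalities when columns far outnumber rows. Take any real $n\times p$ matrix with $p/n\to\infty$, and draw $\lfloor\alpha n\rfloor$ of its columns at random, with $\alpha\in(0,1)$ fixed. The condition number of their Gram matrix exceeds a fixed level at least as often as that of a Wishart matrix, up to a factor $e^{o(n)}$. No independence, isotropy or normalization is assumed. It follows that the best rate function available to the method converges to the Wishart rate as $n/p\to0$. Among rate functions that do not depend on $n/p$, the asymptotic constant in front of $s\log(p/s)$ in the resulting number of measurements can be lowered from about $32.5$ to about $17.9$, and no further.
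\end{abstract}
\maketitle

\section{Introduction}

\subsection{Deviation inequalities in sparse recovery}
A matrix $\M\in\R^{n\times p}$ allows \emph{stable and robust sparse recovery} (SRSR) of order $s$ if $\ell_1$-minimization estimates every $x$ from a noisy observation of $\M x$, with an error controlled by the noise and by the distance from $x$ to the $s$-sparse vectors. The toolbox of Dallaporta and De Castro \cite{DD} derives SRSR from a single probabilistic input, which we now recall.

Fix $\alpha\in(0,1)$, written $\bar\rho$ in \cite{DD}, and set
\[
r=\lfloor\alpha n\rfloor,\qquad \lambda_\pm=(1\pm\sqrt\alpha)^2 .
\]
Let $M_1,\dots,M_p$ be the columns of $\M$, and let $\M_R$ be the submatrix indexed by $R\subseteq\{1,\dots,p\}$. Write $\lmax(R)$ and $\lmin(R)$ for the extreme eigenvalues of $\M_R^\top\M_R$. The deviations of the eigenvalues and of the singular values are
\begin{align*}
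D^{(1)}(R)&=\big(\lmax(R)-\lambda_+\big)\vee\big(\lambda_--\lmin(R)\big),\\
D^{(2)}(R)&=\big(\sqrt{\lmax(R)}-\sqrt{\lambda_+}\big)\vee\big(\sqrt{\lambda_-}-\sqrt{\lmin(R)}\big).
\end{align*}
The input is a random matrix whose Gram matrices $\M_R^\top\M_R$, $|R|=r$, all have the same law and satisfy, for $\ell=1$ or $\ell=2$,
\begin{equation}\label{eq:input}
\Prob\{D^{(\ell)}(R)\ge t\}\le c\,e^{-n\W(\alpha,t)},\qquad 0\le t<t_* .
\end{equation}
A larger rate function $\W$ yields SRSR from fewer measurements.

The examples in \cite{DD} have independent Gaussian or Rademacher entries, but the framework is far wider. For instance, any fixed matrix has identically distributed Gram matrices once its columns are randomly permuted. One may thus hope that a code, a structured frame or a well-chosen dependent ensemble has a better rate than the Gaussian matrix. We prove that there is no such gain in the limit $n/p\to0$.

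\subsection{Main Result: Gaussian Matrices Have the Fewest Ill-Conditioned Submatrices}
For $x\ge\lambda_+$, respectively $0<x\le\lambda_-$, define
\[
I_\alpha(x)=\frac12\bigg|\int_{\lambda_\pm}^{x}\frac{\sqrt{(z-\lambda_-)(z-\lambda_+)}}{z}\,dz\bigg| .
\]
We use the following classical fact; see \cite[Section 2.6]{AGZ} for the method and \cite{GNR} for the joint statement.
\begin{quote}
(W) If $\M_R$ has independent $N(0,1/n)$ entries, then $(\lmax(R),\lmin(R))$ satisfies a large deviation principle at speed $n$. Its good rate function is $I_\alpha(x_+)+I_\alpha(x_-)$ on $[\lambda_+,\infty)\times(0,\lambda_-]$, and $+\infty$ elsewhere.
\end{quote}
Let $\kappa(R)=\lmax(R)/\lmin(R)$, with $\kappa(R)=\infty$ if $\lmin(R)=0$. The Gaussian rate of the event $\{\kappa(R)\ge K\}$ is
\[
J_\alpha(K)=\min\big\{I_\alpha(x_+)+I_\alpha(x_-):\ x_+\ge\lambda_+,\ 0<x_-\le\lambda_-,\ x_+\ge Kx_-\big\}.
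\]
Throughout, $\Prob_R$ refers to a uniformly random $r$-subset $R$, the matrix being fixed.

\begin{thm}\label{thm:cond}
Fix $\alpha\in(0,1)$ and $K\ge1$. If $p/n\to\infty$, then
\[
\lim_{n\to\infty}\frac1n\log\ \min_{\M\in\R^{n\times p}}\Prob_R\{\kappa(R)\ge K\}=-J_\alpha(K).
\]
\end{thm}

The minimum runs over all matrices, so the lower bound can be averaged over any random model. Applied to $p=n^2$ independent columns, it gives a distribution-free statement: \emph{whatever their common law on $\R^n$, $r$ independent vectors have a Gram matrix with condition number at least $K$ with probability at least $e^{-nJ_\alpha(K)-o(n)}$.}

\begin{rem}
The assumption $p/n\to\infty$ is needed. If $p\le Cn$ and $K$ is so large that $J_\alpha(K)>C\log2$, then by (W) and a union bound a typical Gaussian matrix has no set $R$ with $\kappa(R)\ge K$.
\end{rem}

\subsection{Byproduct Result: the Best Rate Function for the Toolbox}
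Set
\[
\W_\star^{(1)}(\alpha,t)=I_\alpha(\lambda_++t),\qquad
\W_\star^{(2)}(\alpha,t)=I_\alpha\big((1+\sqrt\alpha+t)^2\big).
\]
For fixed $\alpha$ and $t$, consider the supremum of $\W(\alpha,t)$ over all real models that satisfy \eqref{eq:input} with $n/p\to\delta$. Theorem~\ref{thm:rate} shows that it converges to $\W^{(\ell)}_\star(\alpha,t)$ as $\delta\to0$. Hence a rate function that serves for every $\delta$, as all those of \cite{DD} do, is at most $\W_\star^{(\ell)}$. Section~\ref{sec:srsr} computes the resulting limit of the toolbox.

\subsection{From arbitrary columns to Gaussian ones}\label{sec:idea}
We bias the choice of $R$ so that two outlying eigenvalues appear, and we compute the cost of the bias. The usual exponential tilt is hard to use for an arbitrary matrix, because its Laplace transform may be dominated by a few nearly parallel columns. We draw the columns in finitely many rounds instead, with a Poisson intensity that is a \emph{polynomial} in their inner products with the earlier draws. All the moments we need are then finite sums indexed by graphs. After a change of coordinates, these sums have the same limits as for Gaussian columns, where the biased model can be solved.

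\subsection{Previous works on deviations and on random subframes}
Large deviations of the Gaussian condition number were computed in \cite{PKV} by Coulomb gas methods. Thin matrices with independent entries are treated in \cite{FHK}. The closest result to ours is due to Guionnet and Husson \cite{GH}. They prove that the largest eigenvalue of a sample covariance matrix has the Gaussian rate when the entries are independent and sharp sub-Gaussian, which covers the Rademacher law. For Wigner matrices with other sub-Gaussian entries the rate can be smaller \cite{AGH,CDG}. These proofs rest on the independence of the entries. The lower bounds on restricted isometry constants in \cite{LXG} also concern specific ensembles.

For deterministic frames, Haikin, Zamir and Gavish \cite{HZG} bound from below the low-order spectral moments of a random subframe of any unit-norm frame. Kunisky \cite{Ku} identifies the limiting spectrum for incoherent frames. These works describe typical submatrices, whereas \eqref{eq:input} is about exponentially rare ones.

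Several of our ingredients are borrowed. Tilting along a random direction that is later integrated out is the idea of \cite{GH}. The change of coordinates is that of Tyler \cite{Ty} and Forster \cite{Fo}. Lemma~\ref{lem:graph} is a form of the cactus property of traffic theory \cite{CDM}, which is established for delocalized deterministic matrices in \cite{GJKP}. Identity \eqref{eq:sumrule} is a special case of a sum rule of Gamboa, Nagel and Rouault \cite[Theorem 2.2]{GNR}. We prove the versions that we need.

\subsection{Outline}
Section~\ref{sec:main} states a joint lower bound for the two extreme eigenvalues, Theorem~\ref{thm:joint}, and applies it to the toolbox. Appendix~\ref{app:A} deduces Theorems~\ref{thm:cond} and~\ref{thm:rate} from it. Appendix~\ref{app:B} proves Theorem~\ref{thm:joint}, using two elementary lemmas from Appendix~\ref{app:C}.

\section{From lower bounds on deviations to limits of the toolbox}\label{sec:main}

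\subsection{Joint deviations of the extreme eigenvalues}
Call a sequence of deterministic matrices $\M\in\R^{n\times p}$ \emph{regular} if $p/n\to\infty$ and there are constants $K_0\ge1$ and $c_0>0$ such that, for large $n$,
\begin{equation}\label{eq:regular}
K_0^{-1}\le|M_j|^2\le K_0\quad\text{for all }j,\qquad
\Prob_R\{\lmax(R)\ge K_0\}\le e^{-c_0n}.
\end{equation}
Here $|\cdot|$ is the Euclidean norm, and $n$ may run along a subsequence.

\begin{thm}\label{thm:joint}
Fix $\alpha\in(0,1)$. For every regular sequence there are numbers $m_n$ between $\min_j|M_j|^2$ and $\max_j|M_j|^2$ such that the events
\[
\mathcal E(x_+,x_-)=\{\lmax(R)\ge m_nx_+,\ \ \lmin(R)\le m_nx_-\}
\]
satisfy the following.
\begin{itemize}
\item[(i)] If $x_+<\lambda_+$ and $x_->\lambda_-$, then $\Prob_R(\mathcal E(x_+,x_-))\to1$.
\item[(ii)] If $x_+\ge\lambda_+$ and $0<x_-\le\lambda_-$, then
\[
\liminf_{n\to\infty}\frac1n\log\Prob_R(\mathcal E(x_+,x_-))\ge-I_\alpha(x_+)-I_\alpha(x_-).
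\]
\end{itemize}
\end{thm}

\begin{rem}
For unit columns one has $m_n=1$. Thus, for any matrices with unit columns and $p/n\to\infty$, and any fixed $x\ge\lambda_+$,
\[
\Prob_R\{\lmax(R)\ge x\}\ge e^{-nI_\alpha(x)-o(n)}.
\]
Indeed, a subsequence violating this bound would be regular and would contradict (ii).
\end{rem}

\subsection{The best admissible rate}
Fix $\alpha\in(0,1)$, $\ell\in\{1,2\}$ and $t_*\in(0,\infty]$. Let $\W(\alpha,\cdot)$ be continuous and strictly increasing on $[0,t_*)$, with $\W(\alpha,0)=0$. We call it \emph{$\delta$-admissible} if there are random real $n\times p$ matrices with $n/p\to\delta$ and identically distributed Gram matrices of size $r$, and a constant $c$, such that \eqref{eq:input} holds for all large $n$. Let $\W^{(\ell)}_\delta(\alpha,t)$ be the supremum of $\W(\alpha,t)$ over all $\delta$-admissible functions.

\begin{thm}\label{thm:rate}
Let $0<t<t_*$. Then $\W^{(\ell)}_\delta(\alpha,t)\ge\W_\star^{(\ell)}(\alpha,t)$ for every $\delta\in(0,1)$, and
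\[
\lim_{\delta\to0}\W^{(\ell)}_\delta(\alpha,t)=\W^{(\ell)}_\star(\alpha,t).
\]
In particular, a function that is $\delta$-admissible for arbitrarily small $\delta$ is at most $\W_\star^{(\ell)}$.
\end{thm}

The next two subsections concern rate functions of this last kind.

\subsection{The ideal deviations}
In \cite[Section 2.3.1]{DD} an ``ideal'' rate is proposed for sub-Gaussian entries. It equals $C^{-1}\alpha^{1/4}t^{3/2}/\lambda_+$ for $t\le\sqrt\alpha$, and then grows quadratically and finally linearly. We have
\[
\W^{(1)}_\star(\alpha,t)=\frac12\int_0^t\frac{\sqrt{z(z+4\sqrt\alpha)}}{\lambda_++z}\,dz
\le\min\bigg\{\frac{2\alpha^{1/4}t^{3/2}}{3\lambda_+}+\frac{t^2}{4\lambda_+},\ \frac t2\bigg\}.
\]
So no model, however dependent, improves the order of this rate in any of its three ranges. Letting $t\to0$ also shows that $C\ge3/2$.

\subsection{Bounds on SRSR}\label{sec:srsr}
Let $\tau_0=4/\sqrt{41}$ and $\rho_0=(33-5\sqrt{41})/16$. With $\alpha=2s/n<2\rho_0$, the sufficient conditions for SRSR in \cite[Theorems 2 and 3]{DD} can be written as
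\[
n>\frac{2}{\W(\alpha,t_\ell)}\;s\log\frac{ep}{2s},\qquad
t_1=\tau_0(1+\alpha)-2\sqrt\alpha,\quad t_2=\sqrt{2\rho_0}-\sqrt\alpha .
\]
By Theorem~\ref{thm:rate}, these conditions never certify more than the region obtained with $\W=\W_\star^{(\ell)}$. By its proof, Gaussian matrices reach every point of that region. As $\alpha\to0$ we have $I_\alpha(x)\to\frac12(x-1-\log x)$, which gives the following limiting values.

\begin{center}
\begin{tabular}{|l||c|c|}
\hline
Rate function & $\W(\alpha,t_\ell)$ as $\alpha\to0$ & Constant $2/\W$\\
\hline\hline
Davidson--Szarek, used in \cite{DD} & $0.0615$ & $32.51$\\
\hline
Best possible for eigenvalues & $0.0697$ & $28.70$\\
\hline
Best possible for singular values & $0.1116$ & $17.92$\\
\hline
\end{tabular}
\end{center}

These are limits of the two theorems of \cite{DD}, not of $\ell_1$-minimization. Polytope methods give exact recovery with Gaussian matrices at the constant $2e$ \cite{DT}. We do not determine $\W^{(\ell)}_\delta$ for fixed $\delta>0$.

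\appendix

\section{Proofs of the main results}\label{app:A}

\subsection{Proof of Theorem~\ref{thm:cond}}
The minimum is at most the average over a Gaussian matrix, so (W) gives the upper bound.

For the lower bound, suppose that $\Prob_R\{\kappa(R)\ge K\}\le e^{-n(J_\alpha(K)+\zeta)}$ for some $\zeta>0$ and some matrices $\M$, along a subsequence. Fewer than half of the columns vanish, so we may rescale $\M$ to make $1$ a median of the numbers $|M_j|^2$. Call $j$ exceptional if $|M_j|^2\notin[1/K,K]$, and let $q$ be the proportion of exceptional columns.

Draw the elements of $R$ one by one. With probability at least $q/2$, the first is exceptional and the second lies weakly on the other side of the median. This forces $\kappa(R)\ge K$, so $q\le2e^{-\zeta n}$. Hence $R$ avoids all exceptional columns with probability tending to $1$, and deleting these columns at most doubles $\Prob_R\{\kappa(R)\ge K\}$.

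After the deletion $\lmin(R)\le K$, so $\lmax(R)\ge K^2$ implies $\kappa(R)\ge K$. The sequence is therefore regular. Theorem~\ref{thm:joint}(ii), applied to a pair that attains $J_\alpha(K)$, gives a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
We drop the superscript $\ell$ and the argument $\alpha$.

\emph{Gaussian matrices.} At equal distances from the two edges, $|I_\alpha'|$ is larger on the lower side. The same holds for singular values, because
\[
\Big|\frac{d}{d\sigma}I_\alpha(\sigma^2)\Big|=\sqrt{(\sigma-1)^2-\alpha}\,\sqrt{1+2/\sigma+(1-\alpha)/\sigma^2}.
\]
Let $0<t'<t$ and let $\zeta>0$ be small. By (W), $\Prob\{D\ge t'\}\le e^{-n(\W_\star(t')-\zeta)}$ for large $n$. Take a continuous function that vanishes on $[0,t']$, is strictly increasing afterwards, stays below $\W_\star(t')-\zeta$, and exceeds $\W_\star(t')-2\zeta$ at $t$. The Davidson--Szarek bound $\Prob\{D^{(2)}\ge z\}\le2e^{-nz^2/2}$ \cite{DS} supplies an admissible rate for either value of $\ell$. The maximum of these two functions is $\delta$-admissible for every $\delta$. Letting $t'\uparrow t$ and $\zeta\downarrow0$ gives $\W_\delta(t)\ge\W_\star(t)$.

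\emph{Arbitrary models.} Suppose that $\delta_k\to0$ and that $\W_k$ is $\delta_k$-admissible with $\W_k(t)>\W_\star(t)+2\zeta$. Since $\W_k(1/k)>0$, Markov's inequality provides an increasing sequence $n_k$ and a realization of the $k$-th model with $n=n_k$ rows such that
\[
\frac np\le2\delta_k,\qquad \Prob_R\{D\ge t\}\le e^{-n(\W_\star(t)+\zeta)},\qquad \Prob_R\{D\ge1/k\}\le1/k .
\]
For large $k$, a column with $|M_j|^2\notin[\lambda_-/2,2\lambda_+]$ forces $D\ge1/k$ whenever it belongs to $R$. Deleting these columns removes a proportion at most $1/k$ and at most doubles both probabilities. We obtain a regular sequence for which $D\to0$ in probability.

Theorem~\ref{thm:joint}(i) now forces $m_n\to1$. Apply part (ii) with $x_-=\lambda_-$, and with $x_+$ slightly above $\lambda_++t$ if $\ell=1$, or slightly above $(1+\sqrt\alpha+t)^2$ if $\ell=2$. This contradicts the bound on $\Prob_R\{D\ge t\}$. \qed

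\section{Supplement: planting outliers in an arbitrary matrix}\label{app:B}

This appendix proves Theorem~\ref{thm:joint}. We fix a regular sequence and a number $0<\eps<K_0^{-1/2}/4$. Constants $C$ may depend on $\eps$ but not on $n$. We write $\gamma_d$ for the standard Gaussian measure on $\R^d$.

\subsection{Plan of the proof}
\begin{enumerate}
\item We perturb the columns and transform them into isotropic unit vectors.
\item Graph moments of such vectors have universal limits. The weights that undo the transformation contribute only their means.
\item This remains true under a Poisson sampling with polynomial intensities.
\item We choose the intensities by solving the Gaussian case.
\item We carry the two outliers back to $\M$ and compute their probability.
\end{enumerate}

\subsection{Isotropic position}
Let $\mu$ be the law of $\omega=(j,\Theta,\iota)$, whose entries are independent and uniform on $\{1,\dots,p\}$, on the unit sphere of $\R^n$, and on $\{\pm1\}$. Set $X=\iota(M_j+\eps\Theta)$.

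\begin{lem}\label{lem:tyler}
For large $n$ there is a positive definite matrix $B$ with $\|B\|,\|B^{-1}\|\le C$ such that, with $\tau=X^\top BX$ and $Y=\tau^{-1/2}B^{1/2}X$,
\begin{equation}\label{eq:iso}
|Y|=1,\qquad n\,\E\,YY^\top=\Id,\qquad \eta_n:=\sup_{|b|=1}n\,\E\langle Y,b\rangle^4\longrightarrow0 .
\end{equation}
Moreover $C^{-1}\le\tau\le C$.
\end{lem}

\begin{proof}
Let $b$ be a unit vector. By \eqref{eq:regular},
\[
r\,\E\langle M_j,b\rangle^2\le\E_R\lmax(R)\le K_0+rK_0e^{-c_0n},
\]
so $n\E\langle X,b\rangle^2\le C$.

Fix $h>0$, put $L=\lceil K_0/h^2\rceil$, and let $q$ be the proportion of columns with $|\langle M_j,b\rangle|\ge h$. The first $L$ elements of $R$ are all of this kind with probability at least $(q-L/p)_+^L$, and then $\lmax(R)\ge K_0$. Thus $q\le L/p+e^{-c_0n/L}=o(1/n)$. It follows that $n\E\langle M_j,b\rangle^4\le Ch^2+o(1)$, uniformly in $b$. Since $h$ is arbitrary and $\E\langle\Theta,b\rangle^4\le3/n^2$,
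\begin{equation}\label{eq:fourth}
\sup_{|b|=1}n\,\E\langle X,b\rangle^4\longrightarrow0 .
\end{equation}

The variable $\sqrt n\langle X,b\rangle$ has a density bounded by $1/\eps$, so $\inf_b\E\log\langle X,b\rangle^2>-\infty$. Therefore $\E\log X^\top BX$ tends to infinity with $\|B\|$, and it attains its minimum over the positive definite matrices of determinant $1$. The first-order condition is
\begin{equation}\label{eq:fixed}
B^{-1}=n\,\E[XX^\top/\tau],
\end{equation}
where the multiplier is found by taking the trace against $B$. This is the isotropy of $Y$. Equation \eqref{eq:fixed} is invariant under scaling, and we now normalize $\tr B=n$.

Then $\E\tau\le C$. With probability at least $1/2$, both $\tau\le4C$ and $n\langle X,b\rangle^2\ge\eps^2/64$ hold. By \eqref{eq:fixed}, $b^\top B^{-1}b$ is bounded below, so $\|B\|$ is bounded.

Next, $\tau\ge2\eps M_j^\top B\Theta+\eps^2\Theta^\top B\Theta$. Given $j$, the right side is a $C$-Lipschitz function of $\Theta$ with mean $\eps^2$. Concentration on the sphere gives $\Prob\{\tau<\eps^2/2\}=o(1/n)$. Using $\langle X,b\rangle^2\le\tau\,b^\top B^{-1}b$ on this event, we get from \eqref{eq:fixed}
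\[
b^\top B^{-1}b\le2C/\eps^2+o(1)\,b^\top B^{-1}b .
\]
So $\|B^{-1}\|$ is bounded. The norm $|X|$ is bounded above and below, hence so is $\tau$, and \eqref{eq:fourth} gives $\eta_n\to0$.
\end{proof}

We define
\begin{equation}\label{eq:m}
m_n=\frac{\E[|M_j|^2/\tau]}{\E[1/\tau]},\qquad
\widetilde m_n=\frac{n^{-1}\tr B^{-1}}{\E[1/\tau]}=\frac{\E[|X|^2/\tau]}{\E[1/\tau]} .
\end{equation}
Thus $m_n$ is a weighted average of the $|M_j|^2$, and $|\widetilde m_n-m_n|\le3\eps\sqrt{K_0}$.

\subsection{Values of diagrams}
Let $H$ be a fixed connected multigraph with vertex set $V$, loops being allowed. With independent copies $\omega_v$ of $\omega$, set
\[
\val(H)=n^{|V|-1}\,\E\prod_{\text{edges }vv'}\langle Y_v,Y_{v'}\rangle .
\]
A \emph{decoration} is one of two modifications, which may depend on $n$.
\begin{itemize}
\item An edge factor becomes $\langle Y_v,AY_{v'}\rangle$, with $A$ deterministic and $\|A\|\le C$. The \emph{mean} of this decoration is $n^{-1}\tr A$.
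\item A factor $\phi(\omega_v)$ is inserted, where $|\phi|\le C$ and $\phi$ does not depend on the sign $\iota$. Its mean is $\E\phi$.
\end{itemize}

\begin{lem}\label{lem:graph}
There is $\mathfrak c(H)\in\{0,1\}$, depending only on $H$, with the following properties.
\begin{itemize}
\item[(a)] Without decorations, $\val(H)\to\mathfrak c(H)$. This also holds if $Y\sim N(0,\Id/n)$.
\item[(b)] With one decoration of mean $d_n$, $\val(H)=\mathfrak c(H)d_n+o(1)$.
\item[(c)] With any decorations, $\val(H)=O(1)$, and $\val(H)\to0$ if $\mathfrak c(H)=0$.
\item[(d)] If two distinct vertices are joined by four parallel edges, then $\mathfrak c(H)=0$.
\end{itemize}
\end{lem}

\begin{proof}
If some degree is odd, the random signs give $\val(H)=0$, and we set $\mathfrak c(H)=0$. A graph without edges is trivial. Assume now that all degrees are even, and scale the decorations to have norm at most $1$. Subdivide one edge by a new vertex $o$. By isotropy, the value does not change.

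As long as vertices other than $o$ remain, choose an inclusion-minimal nonempty set $U\not\ni o$ with exactly two outgoing edges. Such a set exists because $o$ has degree $2$. All cuts are even and nonzero, so every nonempty proper subset of $U$ has at least four outgoing edges. Integrate over the vertices of $U$, with the factor $n^{|U|}$. This replaces $U$ and its incident edges by a single edge carrying a matrix $A'$. The graph remains connected, and the remaining degrees are unchanged.

If $|U|=1$, then $A'=A_1\,(n\E[\phi\,YY^\top])\,A_2$. Here $A_1$ and $A_2$ sit on the outgoing edges, and $\phi$ collects the loops and the vertex decorations. Hence $\|A'\|\le1$. If no decoration is involved, then $A'=\Id$. If exactly one is involved, then $A'$ has the same mean.

If $|U|\ge2$, we claim that $\|A'\|\le\sqrt{\eta_n}$. Put fixed unit vectors at the outer ends of the two outgoing edges, and regard these ends as one root vertex. Consider a partition of $U\cup\{\text{root}\}$ into $k$ parts. It has at least $2$ crossing edges if $k=2$, and at least $(4(k-1)+2)/2$ if $k\ge3$. The Tutte--Nash-Williams theorem \cite{Di} states that a multigraph has two edge-disjoint spanning trees if every partition into $k$ parts has at least $2(k-1)$ crossing edges. Let $\mathcal T_1,\mathcal T_2$ be such trees.

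They use $2|U|$ edges, including both edges at the root, out of at least $2|U|+1$ non-loop edges. So some non-loop edge $e_0$ inside $U$ is unused. Let $g_e\in[-1,1]$ be the factor of an edge $e$. By Cauchy--Schwarz, the bilinear form of $A'$ is bounded in absolute value by
\[
\Big(n^{|U|}\,\E\prod_{e\in\mathcal T_1}g_e^2\Big)^{1/2}
\Big(n^{|U|}\,\E\,g_{e_0}^2\prod_{e\in\mathcal T_2}g_e^2\Big)^{1/2}.
\]
Integrate the non-root leaves of each tree successively. By \eqref{eq:iso}, each vertex contributes a factor at most $1$. In the second tree, the first endpoint of $e_0$ to be integrated contributes at most $\eta_n$. This proves the claim.

The process ends with a loop at $o$, whose value is the normalized trace of its matrix. The sets $U$ can be chosen from $H$ alone. Put $\mathfrak c(H)=1$ if they are all singletons, and $\mathfrak c(H)=0$ otherwise. This gives (b), (c) and the first part of (a). In (d), neither vertex can be removed as a singleton while the other is present. Finally, the uniform law on the sphere satisfies \eqref{eq:iso}. A Gaussian vector is a uniform one times an independent radius whose moments tend to $1$, which completes (a).
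\end{proof}

\subsection{Polynomial tilts}
Fix $\varrho\in(0,1)$ and an integer $T$. Under the law $P$, let $\cN_1,\dots,\cN_T$ be independent Poisson processes with intensity $(\varrho n/T)\,\mu\otimes\gamma_2$. Let $\cN$ be their union, and put $N_k=|\cN_k|$ and $N=|\cN|$. A point $i\in\cN$ carries a sample $\omega_i$ and a \emph{mark} $u_i=(u_i^+,u_i^-)$. For $y\in\R^n$ put
\begin{equation}\label{eq:w}
w_k(y)=\varrho^{-1/2}\sum_{i\in\cN_1\cup\dots\cup\cN_{k-1}}\langle Y_i,y\rangle\,u_i\in\R^2 .
\end{equation}
Let $f_1,\dots,f_T$ be polynomials on $\R^2\times\R^2$ with positive infimum, not depending on $n$. Under the law $Q$, given the earlier rounds, $\cN_k$ is a Poisson process with intensity
\[
(\varrho n/T)\,f_k\big(u,w_k(Y)\big)\,\mu(d\omega)\,\gamma_2(du).
\]
If $\overline N_k$ denotes the total mass of this intensity, then
\begin{equation}\label{eq:density}
\log\frac{dQ}{dP}=\sum_{k=1}^T\Big(\sum_{i\in\cN_k}\log f_k\big(u_i,w_k(Y_i)\big)-\overline N_k+\frac{\varrho n}T\Big).
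\end{equation}
The \emph{Gaussian model} is the same construction with $Y\sim N(0,\Id/n)$.

A \emph{graph statistic} is a sum
\[
S=\frac1n\sum_{i:V\to\cN}\ \prod_{\text{edges }vv'}\langle Y_{i(v)},Y_{i(v')}\rangle\prod_{v\in V}q_v ,
\]
where $H$ is connected and $q_v$ is a fixed polynomial in the mark $u_{i(v)}$, which may depend on the round of $i(v)$. Decorations are defined as before.

\begin{lem}\label{lem:univ}
Every graph statistic converges in $L^2(Q)$ to a constant $S_\infty$, and this constant is the same in the Gaussian model. With one decoration of mean $d_n$, we have $S-d_nS_\infty\to0$ in $L^2(Q)$. If the sum is restricted by $i(v)\neq i(v')$, where $v$ and $v'$ are joined by four parallel edges, then $\E_QS\to0$ for any decorations.
\end{lem}

\begin{proof}
Splitting according to which indices coincide, we reduce to sums over injective maps. Split further according to which vertices are sent to $\cN_T$, and condition on the earlier rounds. By the multivariate Mecke formula \cite[Chapter 4]{LP}, the expected sum over distinct points of a Poisson process is the integral against the product intensity. So each of these vertices becomes \emph{free}: it carries an independent sample of $\mu\otimes\gamma_2$ and the weight $(\varrho n/T)f_T(u,w_T(Y))$.

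Expand the polynomials $f_T$. By \eqref{eq:w}, each monomial attaches finitely many new edges to a free vertex. Their other ends are summed over the earlier rounds, and no power of $n$ appears. Make the sum over the non-free vertices injective again, repeat with rounds $T-1,\dots,1$, and integrate the marks. Every vertex ends up free and carries one factor $n$. Therefore
\begin{equation}\label{eq:expansion}
\E_QS=\sum_{H'}b_{H'}\val(H').
\end{equation}
The sum is finite, each $H'$ is connected and inherits the decorations, and the coefficients depend neither on $n$ nor on the law of $Y$. Vertices that were distinct in the initial injective sum remain distinct in $H'$. All the claims about expectations now follow from Lemma~\ref{lem:graph}.

Expand $\E_QS^2$ in the same way, starting from two disjoint copies of $H$. The terms in which no identification ever links the two copies factorize, and they add up to $(\E_QS)^2$. Every other term is a connected graph with prefactor $n^{-2}$ in place of $n^{-1}$. By Lemma~\ref{lem:graph}, it is $O(1/n)$. So the variance tends to $0$.
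\end{proof}

\subsection{Choice of the tilt}
Let $\nu$ be the Marchenko--Pastur law with ratio $\varrho$ and mean $1$. Its Stieltjes transform $\mathfrak s(z)=\int(z-\lambda)^{-1}\nu(d\lambda)$ solves
\begin{equation}\label{eq:MP}
\varrho z\,\mathfrak s^2-(z+\varrho-1)\,\mathfrak s+1=0 .
\end{equation}
For $\theta>-1$, let $\nu_\theta$ be the probability measure with Stieltjes transform $\mathfrak s/(1+\theta-\theta z\mathfrak s)$. It arises below as the spectral measure of a spiked Wishart matrix, and Lemma~\ref{lem:spike} describes it.

Let $G=(\langle Y_i,Y_{i'}\rangle)_{i,i'\in\cN}$ and $u^\pm=(u^\pm_i)_{i\in\cN}$. Define random measures by
\[
\int\psi\,dL_n=\frac{\tr\psi(G)}{\varrho n},\qquad
\int\psi\,dL_n^\pm=\frac{\langle u^\pm,\psi(G)u^\pm\rangle}{\varrho n}.
\]

\begin{prop}\label{prop:tilt}
Let $\theta_+,\theta_->-1$. For each $T$ one can choose $f_1,\dots,f_T$, depending only on $\varrho,\theta_\pm,T$, so that the following hold in $Q$-probability.
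\begin{itemize}
\item[(a)] The moments of $L_n$ converge to those of $\nu$. The moments of $L_n^\pm$ converge to those of compactly supported probability measures $\nu_T^\pm$.
\item[(b)] $n^{-1}\log(dQ/dP)$ converges to a constant $\mathcal K_T$.
\end{itemize}
The limits depend only on $\varrho,\theta_\pm,T$. As $T\to\infty$, $\nu^\pm_T\to\nu_{\theta_\pm}$ weakly and
\[
\limsup_{T\to\infty}\mathcal K_T\le\frac12\sum_\pm\big(\theta_\pm-\log(1+\theta_\pm)\big).
\]
\end{prop}

\begin{proof}
\emph{The polynomials.} For each of the two values $\theta=\theta_\pm$, put $\sigma_0=0$ and
\[
\beta_k=\frac{\theta}{T+(k-1)\theta},\qquad
\sigma_k^2=(1+\beta_k)^2\sigma_{k-1}^2+\frac1T,\qquad
c_k=\frac{T\beta_k\sigma_{k-1}}{\sqrt\varrho}.
\]
When both signs are treated together, these symbols denote diagonal $2\times2$ matrices. Let $f_1=\varphi_1=1$. For $k\ge2$, Lemma~\ref{lem:poly} gives a polynomial $\varphi_k$ with positive infimum and two further properties. First, $\varphi_k\gamma_4$ is a probability measure with the second moments of $(u,c_ku+\xi)$, where $(u,\xi)\sim\gamma_4$. Second,
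\begin{equation}\label{eq:ent}
\int\varphi_k\log\varphi_k\,d\gamma_4\le\tfrac12\tr c_k^2+1/T .
\end{equation}
We set $f_k(u,w)=\varphi_k(u,\sigma_{k-1}^{-1}w)$.

\emph{One round of the Gaussian model.} In this step and the next, $Y\sim N(0,\Id/n)$. Error terms are in operator norm and in probability, with $T$ fixed. Let
\[
\mathbf V_k=(\varrho n)^{-1/2}\sum_{i\in\cN_1\cup\dots\cup\cN_k}Y_iu_i^\top\in\R^{n\times2},
\qquad\text{so that}\quad w_k(y)=\sqrt n\,\mathbf V_{k-1}^\top y .
\]
We show by induction that $\mathbf V_k^\top\mathbf V_k\to\sigma_k^2$.

Let $k\ge2$, and put $\widehat{\mathbf V}=\mathbf V_{k-1}(\mathbf V_{k-1}^\top\mathbf V_{k-1})^{-1/2}$ and $z_i=\sqrt n\,\widehat{\mathbf V}^\top Y_i$. Given the past, the pairs $(u_i,z_i)$, $i\in\cN_k$, form a Poisson process. Its density with respect to $(\varrho n/T)\gamma_4$ is a polynomial whose coefficients converge to those of $\varphi_k$. Hence, in the sense of moments,
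\begin{equation}\label{eq:empirical}
\frac{T}{\varrho n}\sum_{i\in\cN_k}\delta_{(u_i,z_i)}\longrightarrow\varphi_k\gamma_4 ,
\end{equation}
and the same holds with $\sigma_{k-1}^{-1}w_k(Y_i)$ in place of $z_i$. Given these pairs, the components of the $Y_i$ orthogonal to $\widehat{\mathbf V}$ keep their independent Gaussian laws.

Let $\mathbf Y_k$ have columns $Y_i$, and let $\mathbf U,\mathbf Z\in\R^{N_k\times2}$ have rows $u_i,z_i$, for $i\in\cN_k$. Let $\mathbf Z'$ be a fresh $N_k\times2$ standard Gaussian matrix, and let $\Pi$ consist of the first two coordinate vectors of $\R^{N_k}$. The matrices $N_k^{-1/2}[\mathbf U,\mathbf Z-\mathbf Uc_k]$ and $[\Pi,N_k^{-1/2}\mathbf Z']$ have asymptotically orthonormal columns, the first by \eqref{eq:empirical}. So there is an orthogonal matrix $O_k$, a function of $(\mathbf U,\mathbf Z,\mathbf Z')$, with
\[
O_k^\top[\mathbf U,\ \mathbf Z-\mathbf Uc_k]=[\sqrt{N_k}\,\Pi,\ \mathbf Z']+o(\sqrt n).
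\]
Given the past and $N_k$, the matrix
\[
\widetilde{\mathbf Y}_k=n^{-1/2}\,\widehat{\mathbf V}\mathbf Z'^\top+(\Id-\widehat{\mathbf V}\widehat{\mathbf V}^\top)\mathbf Y_kO_k
\]
has independent $N(0,1/n)$ entries. Since $\widehat{\mathbf V}^\top\mathbf Y_k=n^{-1/2}\mathbf Z^\top$, the definition of $c_k$ gives
\[
\mathbf Y_kO_k=\widetilde{\mathbf Y}_k+\sqrt T\,\mathbf V_{k-1}\beta_k\Pi^\top+o(1).
\]
For $k=1$ the same formula holds: we rotate $\mathbf U$ alone and take $\widetilde{\mathbf Y}_1=\mathbf Y_1O_1$.

Only the first two columns are affected. Put $\Delta_k=\mathbf Y_kO_k\Pi$ and $\widetilde\Delta_k=\widetilde{\mathbf Y}_k\Pi$. Then $\mathbf V_k-\mathbf V_{k-1}=T^{-1/2}\Delta_k+o(1)$, and so
\begin{equation}\label{eq:recursion}
\Delta_k=\widetilde\Delta_k+(\Delta_1+\dots+\Delta_{k-1})\beta_k+o(1).
\end{equation}
In particular $\mathbf V_k=\mathbf V_{k-1}(1+\beta_k)+T^{-1/2}\widetilde\Delta_k+o(1)$, which closes the induction.

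\emph{The spectrum in the Gaussian model.} Concatenating the rounds gives $\mathbf YO=\widetilde{\mathbf Y}F+o(1)$, where $O$ is block diagonal with blocks $O_k$. The matrix $F$ is the identity outside $2T$ distinguished coordinates, $T$ for each sign. On these it is $F_+\oplus F_-$, where $F_\pm$ is the triangular matrix that solves \eqref{eq:recursion}. Moreover $O^\top u^\pm/\sqrt{\varrho n}=e_\pm+o(1)$, where $e_\pm$ has entries $T^{-1/2}$ on the distinguished coordinates of that sign and vanishes elsewhere.

Consider a Gaussian vector in $\R^T$ with covariance $\Id+(\theta/T)\mathbf 1\mathbf 1^\top$. Given the previous coordinates, its $k$-th coordinate has mean $\beta_k$ times their sum, and variance $1+\beta_k$. Hence
\[
F_\pm^\top\operatorname{diag}(1+\beta_k)F_\pm=\Id+(\theta_\pm/T)\mathbf 1\mathbf 1^\top .
\]
As $\beta_k=O(1/T)$ uniformly in $k$, it follows that
\begin{equation}\label{eq:F}
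F^\top F=\Sigma+O(1/T),\qquad\text{where}\quad\Sigma=\Id+\theta_+e_+e_+^\top+\theta_-e_-e_-^\top .
\end{equation}
Evaluating $F_\pm^\top F_\pm$ on the indicator of the first $k$ coordinates also gives
\begin{equation}\label{eq:sigma}
\sigma_k^2=k/T+\theta(k/T)^2+O(1/T).
\end{equation}

Extend each $\widetilde{\mathbf Y}_k$ by fresh Gaussian columns. Then $\widetilde{\mathbf Y}$ consists of initial segments, of lengths $N_k$, of $T$ independent Gaussian sequences. This remains true after multiplication by the orthogonal polar factor of $F$, which is deterministic and acts on the distinguished coordinates only. Let $\widetilde G$ be the resulting Gram matrix.

For deterministic lengths with $N/n\to\varrho$, the matrix $\widetilde G$ is Wishart. Its norm is then bounded, and its empirical spectral measure tends to $\nu$. For $z\notin\R$, the compression of $(z-\widetilde G)^{-1}$ to the span of $e_+,e_-$ tends to $\mathfrak s(z)\Id$, because the expected resolvent is a multiple of the identity. By Gaussian concentration, errors of a fixed size in these statements have exponentially small probability. A union bound over the at most $n^T$ relevant values of $(N_k)$ extends them to our random lengths.

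By \eqref{eq:F}, $O^\top GO$ is within $O(1/T)+o(1)$ of $\Sigma^{1/2}\widetilde G\Sigma^{1/2}$. By the Schur complement formula, the diagonal resolvent entry of the latter matrix at $e_\pm$ tends to
\[
\frac1{z-(1+\theta_\pm)(z-1/\mathfrak s)}=\frac{\mathfrak s}{1+\theta_\pm-\theta_\pm z\mathfrak s}.
\]
The moments of $L_n^\pm$ are graph statistics, so they converge by Lemma~\ref{lem:univ}. The norm of $G$ is bounded with probability tending to $1$, by a constant independent of $T$. The limits are therefore the moments of compactly supported probability measures $\nu_T^\pm$, and each is within $O(1/T)$ of the corresponding moment of $\nu_{\theta_\pm}$. Finally $L_n\to\nu$, because $O^\top GO$ is a bounded-rank perturbation of $\widetilde G$ up to $o(1)$.

\emph{Back to the columns of $\M$.} The moments of $L_n$ and $L^\pm_n$ are graph statistics, indexed by cycles and paths. So Lemma~\ref{lem:univ} proves (a).

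The moments of the empirical measure of $(u_i,\sigma_{k-1}^{-1}w_k(Y_i))$, $i\in\cN_k$, are graph statistics indexed by stars. So this measure has the limit in \eqref{eq:empirical}, which is determined by its moments. Convergence therefore extends to continuous functions of polynomial growth, such as $\log\varphi_k$. Also $N_k/n\to\varrho/T$ and $\E_Q(N_k-\overline N_k)^2=\E_QN_k=O(n)$. Thus \eqref{eq:density} gives (b), with
\[
\mathcal K_T=\frac\varrho T\sum_{k}\int\varphi_k\log\varphi_k\,d\gamma_4
\le\sum_\pm\frac1{2T}\sum_k(T\beta_k)^2\sigma_{k-1}^2+\frac1T
\]
by \eqref{eq:ent}. By \eqref{eq:sigma}, the term of each sign is a Riemann sum with limit
\[
\frac12\int_0^1\frac{\theta^2z}{1+\theta z}\,dz=\frac12\big(\theta-\log(1+\theta)\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}
Fix $x_\pm$ as in (ii), and $\zeta>0$. By continuity, there are $\varrho<\alpha$, $y_+>x_+$ and $0<y_-<x_-$ with
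\begin{equation}\label{eq:slack}
I_\varrho(y_+)+I_\varrho(y_-)\le I_\alpha(x_+)+I_\alpha(x_-)+\zeta .
\end{equation}
In the notation of Lemma~\ref{lem:spike}, take $\theta_+>\sqrt\varrho$ and $-1<\theta_-<-\sqrt\varrho$ with $x(\theta_\pm)=y_\pm$. Choose continuous functions $\psi_\pm$ on $\R$, bounded away from $0$ and $\infty$, such that $\psi_\pm=1/g_{\theta_\pm}$ on the support of $\nu$ and $\psi_\pm(y_\pm)=\zeta$. Then $\int\psi_\pm\,d\nu_{\theta_\pm}\le1+\zeta$.

Apply Proposition~\ref{prop:tilt} with $T$ so large that $\nu_T^+$ charges $(x_+,\infty)$, $\nu_T^-$ charges $[0,x_-)$, and
\begin{equation}\label{eq:T}
\int\psi_\pm\,d\nu_T^\pm\le1+2\zeta,\qquad
\mathcal K_T\le\frac12\sum_\pm\big(\theta_\pm-\log(1+\theta_\pm)\big)+\zeta .
\end{equation}
By the Weierstrass theorem there are polynomials $\chi_\pm$ with $\int\chi_\pm^2\,d\nu_T^\pm=1$ such that the numbers $z_\pm=\int\lambda\chi_\pm(\lambda)^2\,\nu_T^\pm(d\lambda)$ satisfy $z_+>x_+$ and $z_-<x_-$. None of these choices depends on $\eps$.

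\emph{Test vectors for $\M$.} Fix a sign, and set $a=\chi_\pm(G)u^\pm/\sqrt{\varrho n}$ and $a_i'=a_i/\sqrt{\tau_i}$. Recall that $X_i=\sqrt{\tau_i}\,B^{-1/2}Y_i$. Lemma~\ref{lem:univ}, with one decoration, gives in $Q$-probability
\begin{align}
\Big|\sum_ia'_iX_i\Big|^2&=\sum_{i,i'}a_ia_{i'}\langle Y_i,B^{-1}Y_{i'}\rangle=z_\pm\,\frac{\tr B^{-1}}n+o(1),\label{eq:num}\\
|a'|^2&=\sum_i\frac{a_i^2}{\tau_i}=\E[1/\tau]+o(1).\label{eq:den}
\end{align}

The same column may be drawn several times, so we merge its coefficients. Define $\xi\in\R^p$ by $\xi_j=\sum_{i:j_i=j}\iota_ia_i'$. It is supported on $R_0=\{j_i:i\in\cN\}$. If $j_i=j_{i'}$, the choice of $\eps$ gives $|\langle X_i,X_{i'}\rangle|\ge1/(4K_0)$, and hence $|\langle Y_i,B^{-1}Y_{i'}\rangle|\ge1/C$. Therefore
\begin{equation}\label{eq:merge}
\big||\xi|^2-|a'|^2\big|\le\sum_{i\ne i',\ j_i=j_{i'}}(a_i')^2\le C\sum_{i\neq i'}a_i^2\langle Y_i,B^{-1}Y_{i'}\rangle^4 .
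\end{equation}
The right side tends to $0$ in $L^1(Q)$, by the last assertion of Lemma~\ref{lem:univ}.

Let $\mathbf\Theta$ be the matrix with columns $\iota_i\Theta_i$, so that $\M\xi=\sum_ia_i'X_i-\eps\mathbf\Theta a'$. On the event $\|\mathbf\Theta\|\le\eps^{-1/2}$, equations \eqref{eq:m} and \eqref{eq:num}--\eqref{eq:merge} give
\[
\bigg|\frac{|\M\xi|}{|\xi|}-\sqrt{\widetilde m_nz_\pm}\bigg|\le\sqrt\eps+o(1).
\]
Consider the event
\[
\mathcal A=\{N\le r\}\cap\Big(\{\|\mathbf\Theta\|>\eps^{-1/2}\}\cup\{\lmax(R_0)\ge m_nx_+,\ \lmin(R_0)\le m_nx_-\}\Big).
\]
We have $N/n\to\varrho<\alpha$, $m_n\ge1/K_0$ and $|\widetilde m_n-m_n|\le3\eps\sqrt{K_0}$. So $Q(\mathcal A)\to1$ for every small enough $\eps$.

\emph{Integrating out the marks.} The event $\mathcal A$ does not depend on the marks. Put
\[
\Lambda=\prod_\pm\det\big(\psi_\pm(G)\big)^{1/2}\exp\Big(-\tfrac12\big\langle u^\pm,(\psi_\pm(G)-\Id)u^\pm\big\rangle\Big).
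\]
Under $P$, given the unmarked points, $\Lambda$ is a ratio of Gaussian densities and has mean $1$. Hence
\[
P(\mathcal A)=\E_P[\mathbf 1_{\mathcal A}\Lambda]=\E_Q\Big[\mathbf 1_{\mathcal A}\,\Lambda\,\frac{dP}{dQ}\Big].
\]
By Proposition~\ref{prop:tilt}(a) and \eqref{eq:T}, $n^{-1}\log\Lambda$ converges in $Q$-probability to
\[
\frac\varrho2\sum_\pm\Big(\int\log\psi_\pm\,d\nu+1-\int\psi_\pm\,d\nu_T^\pm\Big)
\ge-\frac\varrho2\sum_\pm\int\log g_{\theta_\pm}\,d\nu-2\zeta .
\]
Combining this with Proposition~\ref{prop:tilt}(b), \eqref{eq:T}, \eqref{eq:sumrule} and \eqref{eq:slack}, we obtain
\begin{equation}\label{eq:PA}
\liminf_{n\to\infty}\frac1n\log P(\mathcal A)\ge-I_\alpha(x_+)-I_\alpha(x_-)-4\zeta .
\end{equation}

\emph{Back to uniform subsets.} Under $P$, given $N\le r$, the set $R_0$ is uniform given its size. Complete it at random to a uniform $r$-set $R$. This can only increase $\lmax$ and decrease $\lmin$. The columns of $\sqrt n\,\mathbf\Theta$ are independent, isotropic and sub-Gaussian. By the standard norm bound for such matrices \cite[Theorem 4.6.1]{Ve}, there is an absolute constant $c>0$ such that, for small $\eps$,
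\begin{equation}\label{eq:back}
P(\mathcal A)\le\Prob_R(\mathcal E(x_+,x_-))+2e^{-cn/\eps}.
\end{equation}
Thus \eqref{eq:PA} holds with $\Prob_R(\mathcal E(x_+,x_-))$ in place of $P(\mathcal A)$, for every small enough fixed $\eps$.

For (i), take $T=1$ and $f_1=1$, so that $Q=P$. In the Gaussian model the marks are then independent of $G$, and so $L_n^\pm\to\nu$ in both models. Choose $\varrho<\alpha$ so close to $\alpha$ that $\nu$ charges $(x_+,\infty)$ and $[0,x_-)$. The same test vectors give $P(\mathcal A)\to1$, and \eqref{eq:back} gives (i) for every small enough fixed $\eps$.

The numbers $m_n$ depend on $\eps$, but not on $x_\pm$ or $\zeta$. By a diagonal argument, we can let $\eps=\eps_n\to0$ so slowly that both conclusions hold for all rational $x_\pm$ and $\zeta$. Monotonicity of the events and continuity of $I_\alpha$ complete the proof. \qed

\section{Polynomial densities and a sum rule}\label{app:C}

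\begin{lem}\label{lem:poly}
Let $\Gamma$ be a positive definite $d\times d$ matrix, and let $h>\frac12(\tr\Gamma-d-\log\det\Gamma)$. There is a polynomial $\varphi$ on $\R^d$ with $\inf\varphi>0$ and
\[
\int\varphi\,d\gamma_d=1,\qquad\int zz^\top\varphi(z)\,\gamma_d(dz)=\Gamma,\qquad\int\varphi\log\varphi\,d\gamma_d\le h .
\]
\end{lem}

\begin{proof}
Let $\mathcal C$ be the set of pairs $(\Gamma,h)$ for which such a polynomial exists. It is a convex subset of a finite-dimensional space, so it contains the interior of its closure. The pairs in the statement form an open set. It is thus enough to show that they lie in the closure of $\mathcal C$.

The law $N(0,\Gamma)$ has relative entropy $\frac12(\tr\Gamma-d-\log\det\Gamma)$ with respect to $\gamma_d$. Conditioning it on a large ball gives a bounded density $\varphi_0$ with nearly the same second moments and entropy. Polynomials are dense in $L^4(\gamma_d)$, so there are polynomials $q_k\to\sqrt{\varphi_0}$ in $L^4(\gamma_d)$. After normalization, $q_k^2+1/k$ converges to $\varphi_0$ in $L^2(\gamma_d)$. Second moments and entropy are continuous for this convergence.
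\end{proof}

\begin{lem}\label{lem:spike}
For $\theta>-1$, $\theta\ne0$, set
\[
x(\theta)=1+\varrho+\theta+\frac\varrho\theta,\qquad
g_\theta(\lambda)=\frac{\varrho(1+\theta)}{\theta\,(x(\theta)-\lambda)} .
\]
The map $x$ sends $(\sqrt\varrho,\infty)$ onto $((1+\sqrt\varrho)^2,\infty)$, and $(-1,-\sqrt\varrho)$ onto $(0,(1-\sqrt\varrho)^2)$. If $|\theta|>\sqrt\varrho$, then $\nu_\theta$ is the sum of $g_\theta\nu$ and a nonzero atom at $x(\theta)$, and
\begin{equation}\label{eq:sumrule}
\theta-\log(1+\theta)+\varrho\int\log g_\theta\,d\nu=2I_\varrho(x(\theta)).
\end{equation}
\end{lem}

\begin{proof}
The ranges follow from $x'(\theta)=1-\varrho/\theta^2$. On the support of $\nu$, equation \eqref{eq:MP} gives $|\mathfrak s|^2=1/(\varrho\lambda)$ and $2\operatorname{Re}\mathfrak s=(\lambda+\varrho-1)/(\varrho\lambda)$. Hence
\[
|1+\theta-\theta\lambda\mathfrak s|^2=\theta\,(x(\theta)-\lambda)/\varrho ,
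\]
and Stieltjes inversion gives the density $g_\theta$.

Again by \eqref{eq:MP}, the denominator $1+\theta-\theta z\mathfrak s$ can vanish only at $z=x(\theta)$. For $|\theta|>\sqrt\varrho$ we have $\mathfrak s(x(\theta))=1/(\theta+\varrho)$, this being the root of \eqref{eq:MP} that is analytic in that domain and vanishes at infinity. The atom therefore has mass
\[
1-\int g_\theta\,d\nu=\frac{\theta^2-\varrho}{\theta(\theta+\varrho)}>0 .
\]

Let $\Phi(\theta)$ be the left side of \eqref{eq:sumrule}. It is continuous and tends to $0$ as $\theta\to0$. For $|\theta|\neq\sqrt\varrho$,
\[
\Phi'(\theta)=\frac{\theta^2-\varrho}{\theta(1+\theta)}-\varrho\,\mathfrak s(x(\theta))\,x'(\theta).
\]
If $0<|\theta|<\sqrt\varrho$, then $x(\theta)=x(\varrho/\theta)$ gives $\mathfrak s(x(\theta))=\theta/(\varrho(1+\theta))$, and so $\Phi'=0$. Thus $\Phi(\pm\sqrt\varrho)=0$. If $|\theta|>\sqrt\varrho$, then
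\[
\Phi'(\theta)=\frac{(\theta^2-\varrho)^2}{\theta^2(1+\theta)(\theta+\varrho)}
=\frac{\theta-\varrho/\theta}{x(\theta)}\,x'(\theta)=2\,\frac{d}{d\theta}I_\varrho(x(\theta)).\qedhere
\]
\end{proof}

\end{document}
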